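\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Dice}{D_{\varepsilon}}
\newcommand{\Cert}{C_{\varepsilon}}
\title{A One-Pixel Proof of the Exact Dice Degradation Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Replacing one segmentation by another may lower its Dice score against a reference that nobody has seen. Verma determined the largest possible loss: a worst reference can be found inside the baseline mask, and at most four reference sizes need to be tried. That proof solves an allocation problem at each size and then studies the optimum piece by piece, using two filling orders and four derivatives. We give a shorter proof that needs no allocation problem and no calculus. It rests on one identity for the effect of adding a pixel to the reference. Together with the fact that Dice is at most one, the identity excludes background pixels for every changed mask pair, and excludes common foreground whenever the candidate is no larger than the baseline. The remaining case is the minimization of $n+S/n$ along an arithmetic progression. The argument covers every mask pair and every positive smoothing constant. It also gives the maximizing size explicitly, so one evaluation replaces four.
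\end{abstract}

\section{Introduction}
A segmentation system that adapts at test time must decide, without an annotation, whether to keep its baseline mask $A$ or return a candidate $B$. Verma \cite{verma} bases this decision on the \emph{degradation envelope}, the largest Dice loss that the replacement can cause over all references. Theorem~1 of that paper makes the envelope computable. It states that a worst reference can be taken inside $A$. If $|B|<|A|$, that reference is $A\setminus B$. Otherwise its size lies between $|A\setminus B|$ and $|A|$, and at most four sizes need to be checked. The number of image pixels does not affect the answer.

The worst reference need not be either of the obvious choices. Take $|A|=10$, $|B|=20$, $|A\cap B|=5$ and smoothing constant one. The reference $A\setminus B$ gives a loss of about $0.649$, and the reference $A$ gives about $0.645$. A seven-pixel reference between the two gives $55/84\approx0.655$. Some optimization over sizes is therefore necessary. The original proof performs it along the entire range of sizes, after finding the best reference of each size. We start from a local question instead: \emph{when does adding one pixel to the reference increase the loss?}

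Where the masks disagree, the answer is immediate. Where they agree, one formula answers it, and a one-line estimate fixes the sign in every case but one. That case produces the interior optimum seen above.

The contributions are (i) a short, self-contained proof of Verma's theorem at full strength and (ii) a closed form for the maximizing size, obtained from the same calculation. The envelope, the theorem and their use in update selection are due to Verma.

\section{Related work}
\paragraph{The Dice envelope.} The proof in \cite{verma} is the only earlier proof of the theorem known to us. It fixes the reference size, fills four regions greedily, and then varies the size. A similar inner--outer decomposition is used to maximize the expected F-measure \cite{gfm}. We keep Verma's observation that removed foreground increases the loss and added foreground decreases it. Our argument also ends at Verma's scalar objective \cite[Eq.~(6)]{verma}. Both are derived below. The route between them and the final maximization are different.

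\paragraph{Paired F1 comparisons.} Unsmoothed Dice is the F1 score. Fern\'andez-Barrios et al.\ \cite{paired} show that, once the disagreement labels are fixed, the cross-multiplied numerator of an F1 difference is affine in the two agreement counts. They use this to determine its possible signs, and obtain its extreme values by enumerating reference sizes. Equation~\eqref{eq:numerator} is a smoothed special case of their observation. Our additional ingredient is the lower bound in Eq.~\eqref{eq:key}, which controls the ratio itself. Extremal label completions for macro-F1 differences are studied in \cite{macro}.

\paragraph{Marginal tests for ratios.} Deciding whether to include an item by comparing its increments with the current ratio is a standard device. Lipton et al.\ \cite{lipton} use it to characterize optimal thresholds for a single F1 score, and it is closely related to Dinkelbach's approach to fractional programs \cite{dinkelbach}. We apply it to a difference of two scores written over a common denominator. No result from the cited papers is assumed in the proof.

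\section{Exact Dice envelope from single pixels}
Fix a finite pixel set $\Omega$, masks $A,B\subseteq\Omega$ and $\varepsilon>0$. Following \cite{verma}, put
\[
a=|A|,\quad b=|B|,\quad c=|A\cap B|,\quad r=|A\setminus B|=a-c,\quad q=|B\setminus A|=b-c.
\]
The score, the decrement and the envelope are
\begin{equation}
\begin{gathered}
\Dice(P,Y)=\frac{2|P\cap Y|+\varepsilon}{|P|+|Y|+\varepsilon}\in(0,1],\qquad
\Delta(Y)=\Dice(A,Y)-\Dice(B,Y),\\
\Cert(A,B)=\max\Bigl\{0,\ \max_{Y\subseteq\Omega}\Delta(Y)\Bigr\}.
\end{gathered}
\label{eq:definitions}
\end{equation}
For a given reference $Y$, we abbreviate the two scores to $D_A,D_B$ and their denominators to $u=a+|Y|+\varepsilon$ and $v=b+|Y|+\varepsilon$. Note that $v-u=b-a=q-r$.

\subsection{One-pixel reduction}
\label{sec:reduction}
Identical masks have $\Delta\equiv0$, so assume $A\neq B$ in the next two paragraphs.

\paragraph{Pixels where the masks disagree.} Adding a pixel to $Y$ adds $1$ to the denominator of $\Dice(P,Y)$. It adds $2$ to the numerator if the pixel is in $P$, and $0$ otherwise. Since the score is in $(0,1]$, it strictly rises in the first case and strictly falls in the second. Hence adding a pixel of $A\setminus B$ raises $\Delta$, and adding a pixel of $B\setminus A$ lowers it. Every maximizer of $\Delta$ therefore contains $A\setminus B$ and avoids $B\setminus A$. Call a reference with these two properties \emph{aligned}.

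\paragraph{Pixels where the masks agree.} For aligned $Y$, the two Dice numerators differ by $uD_A-vD_B=2r$. Substituting $v-u=q-r$ and using $0<D_A,D_B\leq1$ gives
\begin{equation}
u\Delta=2r+(q-r)D_B\geq r,\qquad v\Delta=2r+(q-r)D_A\geq r.
\label{eq:key}
\end{equation}
In particular $\Delta>0$, also when $r=0$, because then $q>0$. Thus $(u+v+1)\Delta>2r$.

Multiplying the first equality in Eq.~\eqref{eq:key} by $v$ gives
\begin{equation}
\Delta=\frac{n}{uv},\qquad n=2rv+(q-r)\bigl(2|B\cap Y|+\varepsilon\bigr).
\label{eq:numerator}
\end{equation}
Now add a pixel $z\notin Y$ on which the masks agree. The reference stays aligned and $uv$ grows by $u+v+1$. The numerator $n$ grows by $2w$, where $w=r$ if $z\notin A\cup B$ and $w=q$ if $z\in A\cap B$. Consequently
\begin{equation}
\Delta(Y\cup\{z\})-\Delta(Y)=\frac{2w-(u+v+1)\Delta(Y)}{(u+1)(v+1)},
\qquad\text{which is negative if }w\leq r.
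\label{eq:step}
\end{equation}

\begin{theorem}[Verma's theorem with an explicit witness size]
\label{thm:main}
Let $A,B\subseteq\Omega$ and $\varepsilon>0$ be arbitrary. Put $h=2ar+\varepsilon(r+q)$. If $b\leq a$, let $t_0=r$. If $b>a$, let $t_0=\min\{a,\max\{r,\lceil\theta\rceil\}\}$, where
\[
\theta=\frac{\sqrt{S+q^2}-q-h}{2q},\qquad S=(b-a)^2(2a+\varepsilon)(2b+2r+\varepsilon).
\]
Every reference $Y$ with $A\setminus B\subseteq Y\subseteq A$ and $|Y|=t_0$ attains the envelope, and
\begin{equation}
\Cert(A,B)=\frac{2qt_0+h}{(a+t_0+\varepsilon)(b+t_0+\varepsilon)}.
\label{eq:value}
\end{equation}
Thus one size in $[r,a]$ suffices, and the envelope depends only on $a,b,c,\varepsilon$, not on $|\Omega|$. If $A\neq B$, all maximizers lie inside $A$. If also $b\leq a$, the only maximizer is $A\setminus B$.
\end{theorem}

\paragraph{Proof.} If $A=B$, then $\Delta\equiv0$ and both sides of Eq.~\eqref{eq:value} vanish. Otherwise let $Y$ maximize $\Delta$. It is aligned, so $\Cert(A,B)=\Delta(Y)>0$. By Eq.~\eqref{eq:step}, deleting from $Y$ an agreement pixel with $w\leq r$ would raise $\Delta$. Hence $Y$ has no pixel outside $A\cup B$, which gives $A\setminus B\subseteq Y\subseteq A$. If $b\leq a$, then $q\leq r$, so $Y$ has no pixel of $A\cap B$ either, and $Y=A\setminus B$.

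Any reference of size $t$ between $A\setminus B$ and $A$ meets $B$ in $t-r$ pixels. Since $b-q+r=a$, Eq.~\eqref{eq:numerator} becomes
\[
n=2r(b+t+\varepsilon)+(q-r)(2t-2r+\varepsilon)=2qt+h.
\]
This settles $b\leq a$. For $b>a$ we have $q>0$ and $n>0$, and it remains to choose $t\in[r,a]$. Writing $u$ and $v$ in terms of $n$,
\[
2qu=n+(b-a)(2a+\varepsilon),\qquad 2qv=n+(b-a)(2b+2r+\varepsilon).
\]
Their product, divided by $n$, is
\begin{equation}
\frac{4q^2}{\Delta}=n+\frac{S}{n}+\text{a constant independent of }t.
\label{eq:reciprocal}
\end{equation}
Passing from $t$ to $t+1$ replaces $n$ by $n+2q$ and changes the right side by $2q\bigl(1-\frac{S}{n(n+2q)}\bigr)$. So $\Delta$ increases exactly when $(n+q)^2<S+q^2$, that is, when $t<\theta$. Its maximum over the integers in $[r,a]$ is therefore attained at $t_0$. $\square$

\subsection{Improving an arbitrary reference}
The one-pixel steps apply to references that are not optimal, which gives a pointwise form of baseline containment.

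\begin{corollary}[Projection into the baseline]
Every $Y\subseteq\Omega$ satisfies $\Delta(Y)\leq\Delta\bigl((A\setminus B)\cup(Y\cap A)\bigr)$.
\end{corollary}
For $A=B$ both sides are zero. Otherwise, add the missing pixels of $A\setminus B$ and delete those of $B\setminus A$. Each step raises $\Delta$, and the result is aligned. Then delete the pixels outside $A\cup B$ one at a time, using Eq.~\eqref{eq:step} with $w=r$.

\section{Discussion and limitations}
The saving comes from not optimizing at a fixed size. The argument in \cite{verma} first justifies a greedy allocation, whose order depends on the sign of $b-a$. It then examines six segments: the two disagreement regions, and the two agreement regions under each order. Each of the last four requires a derivative. The background segment for $b<a$ also requires a separate cubic inequality.

Here the allocation and its two orders disappear. Three of the four derivative arguments, including the cubic inequality, are replaced by the single sign statement in Eq.~\eqref{eq:step}. The fourth becomes Eq.~\eqref{eq:reciprocal}, and $b=a$ needs no special treatment. The proof also shows why the answer changes at $b=a$. An agreement pixel must add more than $2r$ to the numerator to offset the larger denominator. A background pixel adds exactly $2r$. A common pixel adds $2q$, which exceeds $2r$ only when $b>a$.

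The value of the envelope is unchanged, so the return policies of \cite{verma} make the same decisions and keep the same limitations. In particular, the bound concerns loss relative to the baseline and says nothing about the baseline's quality. We make no timing claim for the single evaluation, since counting pixels still takes linear time.

\section{Conclusion}
Verma's theorem follows from tracking what one added pixel does to the Dice difference. The bound $\Dice\leq1$ forces every worst reference for a changed pair into the baseline, and an expression of the form $n+S/n$ determines its size.

\paragraph{Reproducibility and assistance.} This note was prepared by an AI system. It reports no experiments, and no proof step relies on software.

\appendix
\section{Evaluation and edge cases}
The square root can be avoided. For $b>a$, the proof identifies $t_0$ as the first integer $t\in[r,a]$ with $(2qt+h)(2qt+h+2q)\geq S$, or as $a$ if there is none. For rational $\varepsilon$, this test can be carried out in exact arithmetic.

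Empty masks are covered by Eq.~\eqref{eq:value}. It gives $b/(b+\varepsilon)$ when $A=\varnothing$ and $a/(a+\varepsilon)$ when $B=\varnothing$. In the introductory example, $r=5$, $q=15$, $h=120$ and $S=107100$. Hence $\theta\approx6.42$, $t_0=7$, and the envelope is $330/(18\cdot28)=55/84$.

Finally, $t_0$ is always one of Verma's four sizes: $r$, $a$, and the integers adjacent to the stationary point $t^*$ of \cite[Eq.~(7)]{verma}. This is clear for $b\leq a$. For $b>a$, rationalizing the denominator in that equation gives $t^*=(\sqrt S-h)/(2q)$. Since $\sqrt S<\sqrt{S+q^2}<\sqrt S+q$, we have $t^*-\tfrac12<\theta<t^*$. Thus $\lceil\theta\rceil$ is $\lfloor t^*\rfloor$ or $\lceil t^*\rceil$, and clipping either leaves it unchanged or returns an endpoint.

\end{document}
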